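\documentclass[a4paper]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amssymb,mathtools,enumitem,parskip,hyperref}

\newcommand*\dd{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\W}{\mathsf{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Error control for deep BSDE filters]{Error control for deep BSDE filters,\\ uniformly in time and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error of a nonlinear filter trained by the deep BSDE method is bounded by quantities accessible to simulation, with constants that depend neither on the dimension nor on the number of observations. The total variation error of the normalized density is controlled by the one-step mean-square loss and the mixing of the learned backward diffusion, provided that the loss is sampled along signal paths and learned paths. Stability of the exact filter is not assumed. An exact error identity and two-sided estimators on a finite window are also proved. For a stationary ergodic signal under the parabolic H\"ormander condition, a window of fixed length suffices to determine the error at all later times, up to a factor two and any given tolerance. Two lower bounds show that observation-dependent sampling and gradient networks are both needed.
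\end{abstract}
\maketitle

\section{Introduction}
Let a signal $S$ in $\R^d$, with initial density $\pi_0$, be observed at the times $t_k=k\Delta$ according to
\begin{align}
\label{eq:state}
S_t&=S_0+\int_0^t\mu(S_s)\dd s+\int_0^t\sigma(S_s)\dd B_s,\quad t\ge0,\\
\label{eq:obs}
O_k&=h(S_{t_k})+V_k,\quad k=1,2,\dots,
\end{align}
where $B$ is a Brownian motion and the $V_k$ are i.i.d.\ and independent of $S$. The filter $\pi_k$ is the conditional density of $S_{t_k}$ given $O_{1:k}$.

B{\aa}gmark, Andersson and Larsson \cite{BAL} approximate the filter by neural networks that take the observations as input. Each prediction step is trained offline by the deep BSDE method \cite{EHJ}. They bound the error of the unnormalized density by a discretization term and a sum of BSDE residuals. Their constant comes from iterating a recursion once per observation, and their residuals are suprema over all states and observation sequences, whereas training minimizes a mean. In their experiments the error of a well-trained filter does not grow with time. A logarithmic version has since been run on a nonlinear system in dimension $100$ \cite{BR}. No reliable reference density is available there, and the likelihood score used in its place gives the error only up to an unknown additive constant.

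This leaves two questions. Does a small training loss imply that the normalized filter is accurate, in high dimension and for all time? Can the error be measured when the exact filter is out of reach?

We answer both for the logarithmic version. The gradient networks of the method, which play no part in its output, define a diffusion that runs backward in time. We show that stability of this known diffusion can replace stability of the unknown filter. If $\rho_k$ denotes the learned filter, then for all integers $K,m\ge1$,
\begin{align}\label{eq:intro}
\Big(\frac1K\sum_{k=1}^K\E\|\pi_k-\rho_k\|_{\mathrm{TV}}^2\Big)^{\frac12}\le 52\,m^2\delta+3\,\gamma_m^{\frac12}.
\end{align}
Here $\delta^2$ is the average one-step loss, and $\gamma_m$ measures how much the learned diffusion remembers of its starting point after $m$ observation intervals. The model and its dimension enter only through these two numbers.

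The results are the following.
\begin{enumerate}[label=\arabic*.]
\item We prove \eqref{eq:intro} for smooth, possibly degenerate and superlinear coefficients. For a stationary signal and time-homogeneous networks, the time average can be replaced by a supremum (Theorem~\ref{thm:main}).
\item We construct two-sided error estimators that use only the last $m$ intervals (Theorems~\ref{thm:window} and~\ref{thm:restart}). In the stationary case, one finite simulation then certifies a filter on an infinite horizon.
\item We prove an exact error identity (Theorem~\ref{thm:identity}). It can certify a marginal of the filter even when the error of the full density is large.
\item We show that paths sampled independently of the observations, as in \cite{BAL,BR}, can miss a complete failure of the filter, and that a density without gradient networks cannot in general be certified at subexponential cost (Section~\ref{sec:lower}).
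\end{enumerate}
All errors are averaged over observations generated by the model, and we require that the learned densities can be sampled. Their normalizing constants are never needed.

\subsection{Error bounds for approximate filters}
Two lines of earlier work are close to ours.

\paragraph*{Stability approaches}
The time-uniform bounds known to us rest on assumptions that make the exact filter forget its past. This is so for particle filters \cite{DMG,vH2} and for recurrent networks \cite{BB}. Bounds for variational smoothers with learned backward kernels likewise assume strong mixing \cite{CGGL}. Such assumptions are hard to check in high dimension, and the resulting constants usually deteriorate exponentially. We borrow two ideas from stability theory: the role of backward mixing \cite{BCL}, and the decrease of relative entropy along the filter \cite{COC}. Entropy balances related to Proposition~\ref{prop:entropy} have also been used to bound information rates \cite{BMPS}.

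\paragraph*{Simulation approaches}
A simulated signal is an exact posterior sample for its own observations. This fact underlies the diagnostics of \cite{GAR,CM,Domke}, which compare an importance weight at the true state with its value at an independent approximate sample. For filtering, the available weight is that of the whole path. The resulting divergence grows with both $k$ and $d$, even when the marginal of interest stays accurate. We couple the second sample to the first, so that most of the weight cancels. Cancellation over a shared past is familiar from block sampling \cite{DBS}, and conditioning on a past hidden state goes back to Birch \cite{Birch}. Couplings are used differently to assess Markov chain samplers in \cite{BM,CD}. The representation in Section~\ref{sec:residual} combines classical time reversal \cite{HP} with the known link between BSDE residuals and path weights \cite{NR}.

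\subsection{Organization of the paper}
Section~\ref{sec:residual} identifies the BSDE residual as a log-likelihood ratio. The error bounds are proved in Section~\ref{sec:error}. Section~\ref{sec:eval} treats their numerical evaluation and gives the lower bounds. Section~\ref{sec:concl} lists what remains open.

\section{The BSDE residual as a likelihood ratio}\label{sec:residual}
\subsection{Notation}
The Euclidean norm is $|\cdot|$, and densities are identified with their measures. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for total variation, $\KL(P\mid Q)$ for relative entropy, and
\[
H(P,Q)^2=\int\big(\sqrt{\dd P}-\sqrt{\dd Q}\,\big)^2
\]
for the squared Hellinger distance. The distance $H$ is a metric on finite measures and does not increase under Markov kernels. For probability measures,
\[
\|P-Q\|\le H(P,Q),\qquad H(P,Q)^2\le 2\|P-Q\|,\qquad \max\{H(P,Q)^2,\,2\|P-Q\|^2\}\le\KL(P\mid Q).
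\]
Dependence on the observations is measurable and usually suppressed. The expectation $\E$ includes the observations.

\subsection{The learned backward diffusion}
Let $L(o,x)$ be the likelihood in \eqref{eq:obs}. We assume the following about the model.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Regularity.} The coefficients $\mu,\sigma$ are smooth, and \eqref{eq:state} does not explode from any starting point. The functions $\pi_0$ and $L$ are positive and continuous, and $L$ is bounded.
\item \textbf{Bracket condition.} The columns $\sigma_i$ of $\sigma$ and the drift $\mu-\frac12\sum_i\mathrm D\sigma_i\,\sigma_i$ satisfy the parabolic H\"ormander condition at every point.
\end{enumerate}
Condition (ii) is not used for \eqref{eq:intro}. We need two consequences of it: distributional solutions of the Fokker--Planck equation are smooth, and the transition density $q(x,y)$ over time $\Delta$ is jointly continuous \cite{IK}.

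For $t\in(t_j,t_{j+1}]$, let $p(t)$ be the density of $S_t$ given $O_{1:j}$. With $a=\sigma\sigma^\top$ it solves
\begin{align}\label{eq:FP}
\partial_tp=\tfrac12\operatorname{tr}(a\nabla^2p)+b\cdot\nabla p+cp,\qquad
b_i=-\mu_i+\sum_n\partial_na_{in},\quad c=\tfrac12\sum_{i,n}\partial_i\partial_na_{in}-\operatorname{div}\mu.
\end{align}

A trained filter consists of densities $w_j(x,o_{1:j})\approx p(t_{j+1},x)$ and of a gradient network $v(t,x,o_{1:j})\approx\nabla\log p(t,x)$, $t\in(t_j,t_{j+1}]$. The exact and learned forecasts of $O_{j+1}$ are
\[
z_j(o)=\int p(t_{j+1},x)L(o,x)\dd x,\qquad \widehat z_j(o)=\int w_j(x)L(o,x)\dd x.
\]
The learned filter is $\rho_0=\pi_0$ and $\rho_{j+1}=w_jL(o_{j+1},\cdot)/\widehat z_j(o_{j+1})$.

On a window $[t_l,t_k]$ of length $T=t_k-t_l$ we reverse time, so that $\xi_s$, $s\in[0,T]$, is a position at time $t_k-s$. We put $\overline S_s=S_{t_k-s}$, $v_s=v(t_k-s,\cdot)$ and $s_j=t_k-t_j$. The learned backward diffusion is
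\begin{align}\label{eq:back}
\dd X_s=(b+av_s)(X_s)\dd s+\sigma(X_s)\dd W_s.
\end{align}
\begin{enumerate}[label=(\roman*),start=3]
\item \textbf{Admissible networks.} Each $w_j$ is a positive continuous probability density. The function $v$ is locally bounded, piecewise continuous in $t$, and locally Lipschitz in $x$ uniformly on each interval. Equation \eqref{eq:back} does not explode from any starting point and time.
\end{enumerate}
The word ``network'' refers to any such function. Non-explosion can be built into the architecture. For the cubic drift of the bistable example in \cite{BAL}, it suffices that $v-2\mu$ is globally Lipschitz.

The residual of a path $\xi$ on the interval $[t_j,t_{j+1}]$ is
\begin{align}\label{eq:R}
R_j(\xi)=\log\frac{\rho_j(\xi_{s_j})}{w_j(\xi_{s_{j+1}})}
+\int_{s_{j+1}}^{s_j}\big(c+\tfrac12|\sigma^\top v_s|^2\big)(\xi_s)\dd s
-\int_{s_{j+1}}^{s_j}v_s(\xi_s)\cdot\big(\dd\xi_s-b(\xi_s)\dd s\big).
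\end{align}
If $\xi$ is an auxiliary diffusion with coefficient $\sigma$ and any drift, then $R_j(\xi)$ is the terminal mismatch of the deep BSDE method for $\log p$. The drift $\mu$ gives the residual of \cite{BR} in continuous time. Thus the auxiliary process only decides where one fixed functional is sampled. Our estimators use differences $R_j(\xi)-R_j(\xi')$, in which the normalizing constants of $w_j$ and $\rho_j$ cancel.

\subsection{Change of measure}
Let $\W$ be the $\sigma$-finite law on $C([0,T];\R^d)$ of $\dd\xi=b(\xi)\dd s+\sigma(\xi)\dd W$, started from Lebesgue measure and restricted to paths that do not explode. The It\^o integral in \eqref{eq:R} is defined $\W$-almost everywhere.

\begin{lemma}\label{lem:rev}
If the signal is started from a density $\nu$ and run for time $T$, then its reversed path has the law $\nu(\xi_T)\exp\big(\int_0^Tc(\xi_s)\dd s\big)\W(\dd\xi)$.
\end{lemma}
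\begin{proof}
Suppose first that $\mu$ and $\sigma$ have compact support. Let $\mathcal P_t$ be the semigroup of the signal and $\mathcal P_t^*$ the Feynman--Kac semigroup of \eqref{eq:FP}. Both preserve $C_c^\infty$, and their generators are formal adjoints. Hence $s\mapsto\int\mathcal P_sf\,\mathcal P^*_{t-s}g\dd x$ is constant for $f,g\in C_c^\infty$, which gives $\dd x\,\mathcal P_t(x,\dd y)=\dd y\,\mathcal P_t^*(y,\dd x)$. Applying this along a partition of $[0,T]$ identifies the finite-dimensional distributions.

In general, multiply $\mu$ and $\sigma$ by a smooth cut-off equal to one on $\{|x|\le n+1\}$. Neither measure changes on paths that stay in $\{|x|\le n\}$. Let $n\to\infty$.
\end{proof}

Given $o_{1:j}$, we use three laws of reversed paths on $[t_j,t_{j+1}]$. The laws $P_j$ and $P_j^\rho$ are those of the signal started at $t_j$ from $\pi_j$ and from $\rho_j$. The law $Q_j$ is that of \eqref{eq:back} started at $t_{j+1}$ from $w_j$.

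Given $o_{1:k}$, we use three laws on the window $[t_l,t_k]$. The law $P$ is the conditional law of $\overline S$. The laws $Q$ and $\widetilde Q$ are those of \eqref{eq:back} started from $\rho_k$ and from $\pi_k$.

\begin{proposition}\label{prop:LR}
We have $P_j^\rho=e^{R_j}Q_j$. The laws $P$ and $Q$ are equivalent and, with $\ell_j=\log(z_j/\widehat z_j)(o_{j+1})$,
\begin{align}\label{eq:F}
F(\xi):=\frac{\dd P}{\dd Q}(\xi)=\frac{\pi_l}{\rho_l}(\xi_T)\,e^{\Xi},\qquad \Xi=\sum_{j=l}^{k-1}\big(R_j(\xi)-\ell_j\big).
\end{align}
\end{proposition}
\begin{proof}
Apply Girsanov's theorem to paths that stay in a ball, and let the radius tend to infinity. Since \eqref{eq:back} does not explode, its law with initial density $\nu$ is $\nu(\xi_0)\mathcal E_T\W$, where
\[
\mathcal E_s=\exp\Big(\int_0^sv_r(\xi_r)\cdot\big(\dd\xi_r-b(\xi_r)\dd r\big)-\frac12\int_0^s|\sigma^\top v_r|^2(\xi_r)\dd r\Big).
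\]
Together with Lemma~\ref{lem:rev} this gives the first claim. By the same lemma and Bayes' formula,
\begin{align}\label{eq:P}
P=\pi_l(\xi_T)\prod_{j=l}^{k-1}\frac{L(o_{j+1},\xi_{s_{j+1}})}{z_j(o_{j+1})}\,e^{\int_0^Tc(\xi_s)\dd s}\,\W.
\end{align}
Divide by $Q=\rho_k(\xi_0)\mathcal E_T\W$ and substitute $L(o_{j+1},\cdot)=\widehat z_j(o_{j+1})\rho_{j+1}/w_j$ to get \eqref{eq:F}. For $l=0$ the density is positive, so $P$ and $Q$ are equivalent. Equivalence passes to shorter windows by restriction.
\end{proof}

Under (ii) the same density can be written in terms of the gradient error
\[
u_s=\sigma^\top\big(\nabla\log p(t_k-s)-v_s\big),
\]
which we set to zero where $p$ vanishes.

\begin{proposition}\label{prop:u}
Let $\psi=\log(\pi_k/\rho_k)$. If $(X,W)$ solves \eqref{eq:back} with $X_0\sim\rho_k$, then almost surely $\int_0^T|u_s(X_s)|^2\dd s<\infty$ and
\begin{align}\label{eq:Fu}
F(X)=\exp\Big(\psi(X_0)+\int_0^Tu_s(X_s)\cdot\dd W_s-\frac12\int_0^T|u_s(X_s)|^2\dd s\Big).
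\end{align}
\end{proposition}
\begin{proof}
Let $F_s$ be the conditional expectation of $F(X)$ given $X_0$ and $W$ up to time $s$. Since $F(X)>0$, martingale representation gives $\dd F_s=F_s\theta_s\cdot\dd W_s$ with $\int_0^T|\theta_s|^2\dd s<\infty$. By the Markov property, $F_s$ is the density of $P$ with respect to $Q$ on paths over $[0,s]$. In particular $F_0=e^{\psi(X_0)}$.

Let $s\in(s_{j+1},s_j)$. The argument for \eqref{eq:P}, applied on $[t_k-s,t_k]$, shows that $F_s$ is a factor known at time $s_{j+1}$ multiplied by
\[
p(t_k-s,X_s)\,G_s,\qquad G_s=e^{\int_0^sc(X_r)\dd r}\mathcal E_s^{-1}.
\]
Here $\dd G=G(c\dd s-\sigma^\top v\cdot\dd W)$. As $p$ is smooth, It\^o's formula and \eqref{eq:FP} give
\[
\dd(pG)=G\,\sigma^\top(\nabla p-pv)\cdot\dd W.
\]
Since $F_s>0$, it follows that $\theta_s=u_s(X_s)$ for almost every $s$.
\end{proof}

\section{Error analysis}\label{sec:error}
We first collect three elementary lemmas. Section~\ref{sec:loss} bounds the error by the training loss. Sections~\ref{sec:window} and~\ref{sec:identity} show how to measure it.

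\subsection{Auxiliary inequalities}
Put $\vartheta(x)=(1-e^{-x/2})_+$. This function is nondecreasing and subadditive, and $\vartheta(x)\le|x|/2$. The first lemma says that two laws are close if they are close on a nearly sufficient statistic. A subscript $Y$ denotes the image of a measure under $Y$.

\begin{lemma}\label{lem:suff}
Let $\bP=f(Y)e^{\Xi}\bQ$, where $\bP$, $\bQ$ and $e^\Xi\bQ$ are probability measures and $Y$ is a measurable map. Then
\[
H(\bP,\bQ)\le H(\bP_Y,\bQ_Y)+2H(\bQ,e^{\Xi}\bQ)+2\|\vartheta(\Xi)\|_{L^2(\bP)}.
\]
\end{lemma}
\begin{proof}
Let $\nu=\min(1,e^\Xi)\bQ$ and $\nu'=f(Y)\nu=\min(1,e^{-\Xi})\bP$. Then
\[
H(\nu',\nu)=\|1-\sqrt f\|_{L^2(\nu_Y)}=H(\nu'_Y,\nu_Y)\le H(\nu',\bP)+H(\bP_Y,\bQ_Y)+H(\bQ,\nu).
\]
Moreover, $H(\nu',\bP)=\|\vartheta(\Xi)\|_{L^2(\bP)}$ and $H(\bQ,\nu)\le H(\bQ,e^\Xi\bQ)$. Now use the triangle inequality along $\bP,\nu',\nu,\bQ$.
\end{proof}

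\begin{lemma}\label{lem:coup}
Let $P=FQ$ and $Q$ be probability measures, and let $X$ and $X'$ both have law $Q$ under $\Gamma$. For an event $M$ put $\eta=1-\int_M\min\{F(X),F(X')\}\dd\Gamma$. Then
\[
\eta\le\Gamma(M^c)+2\|P-Q\|.
\]
If $Y=Y'$ on $M$, then the law of $Y$ under $F(X)\Gamma$ and the law of $Y'$ under $F(X')\Gamma$ are within total variation distance $\eta$.
\end{lemma}
\begin{proof}
For the first claim, integrate
\[
1-1_M\min\{F(X),F(X')\}\le1_{M^c}+(1-F(X))_++(1-F(X'))_+.
\]
For the second, both laws dominate the image of $1_M\min\{F(X),F(X')\}\Gamma$ under $Y$, which has mass $1-\eta$.
\end{proof}

\begin{lemma}\label{lem:mart}
If $N$ is a continuous local martingale with $N_0=0$, then $N_T+\frac12\langle N\rangle_T$ has an integrable negative part and expectation $\frac12\E\langle N\rangle_T\in[0,\infty]$.
\end{lemma}
\begin{proof}
The process $Z=\exp(-N-\frac12\langle N\rangle)$ is a supermartingale, which gives the integrability. The identity is clear if $\E\langle N\rangle_T<\infty$. Otherwise, let $\tau_n$ be the minimum of $T$ and the time at which $\langle N\rangle$ reaches $n$. Jensen's inequality gives $\E[-\log Z_T]\ge\E[-\log Z_{\tau_n}]=\frac12\E\langle N\rangle_{\tau_n}\to\infty$.
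\end{proof}

\subsection{Convergence in terms of the training loss}\label{sec:loss}
Simulate $(S,O)$ from the model and, given $O_{1:j}$, draw an independent path $X^j\sim Q_j$. The one-step loss is
\begin{align}\label{eq:loss}
\delta_j^2=\E[D_j^2],\qquad D_j=R_j(\overline S)-R_j(X^j).
\end{align}
It is at most twice the sum of the usual mean-square losses along the two paths, for any normalization of the networks.

For $k>m$, consider the window with $l=k-m$. Let $Q_T^x$ and $Q_T$ be the laws of $X_T$ when \eqref{eq:back} is started at $x$ and from $\rho_k$. Define
\[
\gamma_{k,m}=\E\big\|Q_T^{S_{t_k}}-Q_T\big\|,
\]
and put $\gamma_{k,m}=0$ for $k\le m$. For any coupling of two solutions of \eqref{eq:back} with these initial conditions, the probability that they differ at time $T$ is an upper bound for $\gamma_{k,m}$. This probability can be simulated without knowledge of the exact filter.

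We say that the networks have \emph{memory} $n$ if, for $j\ge n$, the functions $w_j$ and $v(t_j+\cdot)$ on $(0,\Delta]$ depend only on $o_{j-n+1:j}$, in a way that does not depend on $j$.

\begin{theorem}\label{thm:main}
Assume \textup{(i)} and \textup{(iii)}. For $K,m\ge1$, let $\delta^2=\frac1K\sum_{j=0}^{K-1}\delta_j^2$ and $\gamma_m=\frac1K\sum_{k=1}^K\gamma_{k,m}$. Then
\begin{align}\label{eq:main}
\Big(\frac1K\sum_{k=1}^K\E\,H(\pi_k,\rho_k)^2\Big)^{\frac12}\le52\,m^2\delta+3\,\gamma_m^{\frac12}.
\end{align}
Suppose further that the signal is stationary, the networks have memory $n$, and all $\delta_j$ are finite. Then $\delta_j$ and $\gamma_{k,m}$ are eventually equal to constants $\delta_\infty$ and $\gamma_{\infty,m}$, and
\begin{align}\label{eq:sup}
\sup_{k>n}\big(\E\|\pi_k-\rho_k\|^2\big)^{\frac12}\le52\,m^2\delta_\infty+3\,\gamma_{\infty,m}^{\frac12}.
\end{align}
\end{theorem}

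The proof starts from an entropy balance that involves no stability at all. Let $\widetilde Q_j$ be the law of \eqref{eq:back} on $[t_j,t_{j+1}]$ started from $p(t_{j+1})$, and put
\[
\alpha_j=\E\,\KL(Q_j\mid P_j^\rho),\quad\beta_j=\E\,\KL(P_j\mid\widetilde Q_j),\quad\kappa_j=\E\,\KL(z_j\mid\widehat z_j),\quad I_j=\alpha_j+\beta_j+\kappa_j.
\]
These are the errors of the prediction step, of the backward dynamics, and of the observation forecast.

\begin{proposition}\label{prop:entropy}
If $\delta_0,\dots,\delta_{K-1}$ are finite, then
\[
\E\,\KL(\pi_K\mid\rho_K)+\sum_{j=0}^{K-1}I_j=\sum_{j=0}^{K-1}\E[D_j].
\]
\end{proposition}
\begin{proof}
The two terms of $D_j$ are conditionally independent. Hence $R_j$ is square integrable under $P_j$ and $Q_j$ for almost every $o_{1:j}$. By Proposition~\ref{prop:LR},
\begin{align}\label{eq:two}
\KL(Q_j\mid P_j^\rho)=-\int R_j\dd Q_j,\qquad\KL(P_j\mid Q_j)=\KL(\pi_j\mid\rho_j)+\int R_j\dd P_j.
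\end{align}
Apply the chain rule for relative entropy at time $t_{j+1}$, and then to the joint law of the state and $O_{j+1}$:
\begin{align*}
\KL(P_j\mid Q_j)&=\KL(P_j\mid\widetilde Q_j)+\KL(p(t_{j+1})\mid w_j)\\
&=\KL(P_j\mid\widetilde Q_j)+\KL(z_j\mid\widehat z_j)+\E\big[\KL(\pi_{j+1}\mid\rho_{j+1})\mid O_{1:j}\big].
\end{align*}
Adding the identities in \eqref{eq:two} and averaging gives
\[
\E\,\KL(\pi_{j+1}\mid\rho_{j+1})+I_j=\E\,\KL(\pi_j\mid\rho_j)+\E[D_j].
\]
Since $\rho_0=\pi_0$, all terms are finite by induction, and the sum telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta<\infty$. Write $H_k^2=\E\,H(\pi_k,\rho_k)^2$. The main task is to show, with $l=(k-m)_+$, that
\begin{align}\label{eq:local}
H_k\le(2\gamma_{k,m})^{\frac12}+\sum_{j=l}^{k-1}\big(\delta_j+5I_j^{\frac12}\big).
\end{align}
Let $\bP$, $\bQ$ and $\widetilde\bQ$ be the joint laws of $O_{1:k}$ and a path on the window, where the observations come from the model and the path from $P$, $Q$ and $\widetilde Q$, respectively. Then $H_k\le H(\bP,\bQ)$. By \eqref{eq:F}, Lemma~\ref{lem:suff} applies with $Y=(O_{1:k},\xi_T)$. We bound its three terms.

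\emph{Step 1: consistency.} For $l\le j\le k$, define a law $\Lambda_j$ as follows. Draw $O_{1:j}$ from the model and a state at time $t_j$ from $\rho_j$. Continue backward to $t_l$ by \eqref{eq:back}. Continue forward by \eqref{eq:state}, and generate $O_{j+1:k}$ from this forward path. Then $\Lambda_k=\bQ$, and \eqref{eq:P} with $\rho_l$ in place of $\pi_l$ gives $\Lambda_l=e^\Xi\bQ$.

Let $\Lambda_j'$ be obtained from $\Lambda_j$ by drawing the segment on $[t_j,t_{j+1}]$ from $Q_j$ instead of $P_j^\rho$. Everything else is generated from $O_{1:j}$ and this segment by the same kernel, so $H(\Lambda_j,\Lambda_j')^2\le\alpha_j$.

Under $\Lambda_j'$, the observation $O_{j+1}$ has conditional density $\widehat z_j$. Given $O_{1:j+1}$, the state at $t_{j+1}$ has density $\rho_{j+1}$, and the earlier path follows \eqref{eq:back}, which there uses only $O_{1:j}$. Thus $\Lambda_j'$ and $\Lambda_{j+1}$ differ only in the conditional law of $O_{j+1}$, and $H(\Lambda_j',\Lambda_{j+1})^2\le\kappa_j$. Consequently,
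\[
H(\bQ,e^\Xi\bQ)\le\sum_{j=l}^{k-1}\big(\alpha_j^{\frac12}+\kappa_j^{\frac12}\big).
\]
If $k\le m$, then $\bP=e^\Xi\bQ$, and \eqref{eq:local} already follows. Let $k>m$ in the next two steps.

\emph{Step 2: the residual along the signal.} By \eqref{eq:two} we have $\int R_j\dd Q_j\le0$, and so $R_j(\overline S)\le\E[D_j\mid S,O]$. This gives $\|\vartheta(R_j)\|_{L^2(\bP)}\le\delta_j/2$. Also $\vartheta(-\ell_j)\le|e^{-\ell_j/2}-1|$, and the mean square of the right-hand side is $\E\,H(z_j,\widehat z_j)^2\le\kappa_j$. By subadditivity,
\[
\|\vartheta(\Xi)\|_{L^2(\bP)}\le\sum_{j=l}^{k-1}\big(\tfrac12\delta_j+\kappa_j^{\frac12}\big).
\]

\emph{Step 3: the far end of the window.} The laws $\bP$ and $\widetilde\bQ$ agree on $(O_{1:k},\xi_0)$. Given the observations and the path on $[t_{j+1},t_k]$, the segment on $[t_j,t_{j+1}]$ has the law $P_j$, respectively $\widetilde Q_j$, conditioned on the state at $t_{j+1}$. The chain rule therefore gives $\KL(\bP\mid\widetilde\bQ)=\sum_{j=l}^{k-1}\beta_j$. Since $S_{t_k}$ has conditional law $\pi_k$, convexity gives $\|\widetilde\bQ_Y-\bQ_Y\|\le\gamma_{k,m}$. Hence
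\[
H(\bP_Y,\bQ_Y)\le\sum_{j=l}^{k-1}\beta_j^{\frac12}+(2\gamma_{k,m})^{\frac12}.
\]
Lemma~\ref{lem:suff} and the inequality $\beta_j^{1/2}+2\alpha_j^{1/2}+4\kappa_j^{1/2}\le5I_j^{1/2}$ now give \eqref{eq:local}.

\emph{Step 4: the mean of $D_j$ is of second order.} Fix $o_{1:j}$ and let $r=R_j-\int R_j\dd Q_j$. Then $\int r^2\dd(P_j+Q_j)=\E[D_j^2\mid O_{1:j}]$. Factoring $\dd P_j-\dd Q_j$ as a difference of squares gives
\[
\E[D_j\mid O_{1:j}]=\int r\dd(P_j-Q_j)\le\sqrt2\,\E[D_j^2\mid O_{1:j}]^{\frac12}H(P_j,Q_j).
\]
Furthermore, $H(P_j,Q_j)\le H(\pi_j,\rho_j)+H(P_j^\rho,Q_j)$. The Cauchy--Schwarz inequality yields
\begin{align}\label{eq:second}
\E[D_j]\le\sqrt2\,\delta_j\big(H_j+I_j^{\frac12}\big).
\end{align}

\emph{Step 5: closing the estimate.} Let $x^2=\frac1K\sum_{k=1}^KH_k^2$ and $y^2=\frac1K\sum_{j=0}^{K-1}I_j$, and recall that $H_0=0$. Minkowski's inequality applied to \eqref{eq:local}, and Proposition~\ref{prop:entropy} combined with \eqref{eq:second}, give
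\[
x\le(2\gamma_m)^{\frac12}+m(\delta+5y),\qquad y^2\le\sqrt2\,\delta(x+y).
\]
The second inequality implies $y\le\sqrt2\,\delta+(\sqrt2\,\delta x)^{1/2}$. Insert this in the first and use $5m(\sqrt2\,\delta x)^{1/2}\le\frac12x+\frac{25}2\sqrt2\,m^2\delta$. We obtain
\[
x\le2(2\gamma_m)^{\frac12}+(2+10\sqrt2)m\delta+25\sqrt2\,m^2\delta,
\]
which implies \eqref{eq:main}.

In the stationary case, extend $(S,O)$ to negative times. For $k>n$,
\[
\E\|\pi_k-\rho_k\|^2=\E\big\|\PP(S_0\in\cdot\mid O_{-k+1:0})-\rho(O_{-n:0})\big\|^2
\]
for one fixed function $\rho$. By the conditional Jensen inequality, this is nondecreasing in $k$. Its supremum is thus the limit of its time averages, and $K\to\infty$ in \eqref{eq:main} gives \eqref{eq:sup}.
\end{proof}

The mixing term can also be controlled through the architecture. The condition below holds if $b+v$ is the sum of $-\lambda x$, an arbitrary function of $(t,o)$, and a network of norm at most $\lambda_0/2$. It does not require the filter to be unimodal.

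\begin{corollary}\label{cor:diss}
Let $\sigma=I$. Suppose that, for some $\lambda,\lambda_0>0$ and all times, observations and $x,y\in\R^d$,
\[
\big((b+v)(x)-(b+v)(y)\big)\cdot(x-y)\le\lambda_0|x-y|-\lambda|x-y|^2.
\]
Suppose also that $\E\int|S_{t_k}-x|\rho_k(x)\dd x\le A$ for $k\le K$. Then the left-hand side of \eqref{eq:main} is at most
\[
C\,\delta\log^2\Big(e+\frac{1+A}{\delta}\Big),
\]
where $C$ depends only on $\lambda$, $\lambda_0$ and $\Delta$.
\end{corollary}
\begin{proof}
We use reflection coupling and a concave Lyapunov function, as in \cite{LR,Eberle}. Until the two solutions meet, their distance satisfies $\dd r\le(\lambda_0-\lambda r)\dd s+2\dd B'$ for a scalar Brownian motion $B'$. Let
\[
f(r)=1+r+C_0(1-e^{-\lambda_0r}),\qquad C_0=(\lambda_0+1)\lambda_0^{-2}e^{2\lambda_0(\lambda_0+1)/\lambda}.
\]
Treating $r$ above and below $2(\lambda_0+1)/\lambda$ separately, we find
\[
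2f''+(\lambda_0-\lambda r)f'\le\lambda_0-\lambda r-C_0\lambda_0^2e^{-\lambda_0r}\le-1-\tfrac12\lambda r\le-c_0f,
\]
with $c_0=\min\{(1+C_0)^{-1},\lambda/2\}$. Thus $e^{c_0s}f(r_s)$, stopped at the meeting time, is a supermartingale. As $f\ge1$, this gives $\gamma_{k,m}\le(1+C_0+A)e^{-c_0m\Delta}$. Choose the least $m\ge1$ for which this is at most $\delta^2$, or let $m\to\infty$ if $\delta=0$.
\end{proof}

\subsection{Two-sided estimators on a window}\label{sec:window}
From here on we assume (i)--(iii). Fix $l=k-m\ge0$, and let $\pi_{k|l}$ be the law of $S_{t_k}$ given $O_{1:k}$ and $S_{t_l}$. Put
\[
e_k=\E\|\pi_k-\rho_k\|,\qquad e_{k,m}=\E\|\pi_{k|l}-\rho_k\|,\qquad\varphi_{k,m}=\E\|\pi_{k|l}-\pi_k\|.
\]
The number $\varphi_{k,m}$ is the memory of the exact filter. By convexity and the triangle inequality,
\begin{align}\label{eq:ekm}
e_k\le e_{k,m}\le e_k+\varphi_{k,m}.
\end{align}
Let $\Pi$ be the law of $(S_{t_l},O_{1:k},S_{t_k})$, and let $\mathsf K$ be the kernel that redraws the last entry from $\rho_k$. Then
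\begin{align}\label{eq:Pi}
e_{k,m}=\|\Pi-\Pi\mathsf K\|,
\end{align}
which is a $2$-Lipschitz function of $\Pi$ in total variation. The error of the gradient network on the window is
\[
\varepsilon_{k,m}^2=\E\int_0^T|u_s(\overline S_s)|^2\dd s.
\]
By \eqref{eq:Fu} and Girsanov's theorem, $\dd P/\dd\widetilde Q=\exp(N_T+\frac12\langle N\rangle_T)$, where $N$ is a local martingale under $P$ with $\langle N\rangle_T=\int_0^T|u_s|^2\dd s$. Since $\|\widetilde Q-Q\|=\|\pi_k-\rho_k\|$, Lemma~\ref{lem:mart} and Pinsker's inequality give
\begin{align}\label{eq:PQ}
\E\|P-Q\|\le e_k+\E\|P-\widetilde Q\|\le e_k+\tfrac12\varepsilon_{k,m}.
\end{align}

For each $o_{1:k}$, let $\Gamma$ be a coupling of two paths $X,X'$ that both have law $Q$. The \emph{test pair} is obtained by simulating $(S,O)$, setting $X=\overline S$, and drawing $X'$ from its conditional law under $\Gamma$. Given the observations, the test pair has law $F(X)\Gamma$. We put
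\[
D=\sum_{j=l}^{k-1}\big(R_j(\overline S)-R_j(X')\big).
\]
For example, if $\sigma=I$, one reads off the noise $\dd W=\dd\overline S-(b+v_s)(\overline S)\dd s$ from the signal. A second solution of \eqref{eq:back}, started from $\rho_k$, is driven by the reflected noise until it meets $\overline S$, and follows $\overline S$ from then on.

\begin{theorem}\label{thm:window}
Suppose that $X_0'$ is independent of $X$ under $\Gamma$. Let $M=\{X_T=X_T'\}$ and define, for the test pair,
\[
\eta_{k,m}=\E\big[1-1_M\min(1,e^{-D})\big].
\]
Then
\[
e_k\le e_{k,m}\le\eta_{k,m}\le2e_k+\varepsilon_{k,m}+\E\,\Gamma(M^c).
\]
If $l=0$ and $M$ is replaced by the whole space, then $e_k\le\eta_{k,k}\le2e_k+\varepsilon_{k,k}$.
\end{theorem}
\begin{proof}
Fix the observations. On $M$ the unknown factor $\pi_l/\rho_l$ in \eqref{eq:F} is the same for both paths, so $e^{-D}=F(X')/F(X)$. The conditional value of $\eta_{k,m}$ is therefore the number $\eta$ of Lemma~\ref{lem:coup}. The upper bound follows from that lemma and \eqref{eq:PQ}.

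For the lower bound, take $Y=(X_T,X_0')$ and $Y'=(X_T',X_0')$. Under $F(X)\Gamma$, the entries of $Y$ are independent, with the conditional law of $S_{t_l}$ and the law $\rho_k$. Under $F(X')\Gamma$, the pair $Y'$ has the conditional law of $(S_{t_l},S_{t_k})$. The distance between these two laws has expectation $e_{k,m}$.

If $l=0$, then $\pi_l/\rho_l=1$, so no meeting is needed. Take $Y=Y'=X_0'$.
\end{proof}

With degenerate noise it may be hard to make two paths meet. One additional gradient network avoids this. For $r>0$, define a \emph{restarted model} by moving the state, just after the observation at $t_l$, from $y=S_{t_l}$ to $y+rZ$, with $Z$ an independent standard normal vector. Given $y$ and $O_{1:l}$, this is a filtering problem with $m$ observations and the known initial density $\N(y,r^2I)$.

Let $v^*$ be an admissible gradient network for this problem, with $y$ as an extra input, and let $\varepsilon^*$ be its error on the window. Define the residuals with $v^*$ in place of $v$ and $\N(y,r^2I)$ in place of $\rho_l$, keeping $w_l,\dots,w_{k-1}$. Let $D^*$ be the sum of the residuals along the restarted signal, minus the same sum along a conditionally independent solution of \eqref{eq:back} with $v^*$, started from $\rho_k$. Put
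\[
\eta^*=\E\big[(1-e^{-D^*})_+\big],\qquad\omega(r)=\E\|q(S_{t_l},\cdot)-q(S_{t_l}+rZ,\cdot)\|.
\]
The term $\omega$ involves the signal only.

\begin{theorem}\label{thm:restart}
We have $\omega(r)\to0$ as $r\to0$, and
\[
e_k\le e_{k,m}\le\eta^*+2\omega(r)\le2e_k+2\varphi_{k,m}+\varepsilon^*+6\omega(r).
\]
\end{theorem}
\begin{proof}
By continuity of $q$ and Scheff\'e's lemma, $x\mapsto q(x,\cdot)$ is continuous in total variation. Dominated convergence gives $\omega(r)\to0$.

Let $\Pi^*$ be the joint law of $y$, the observations and the final state in the restarted model. Both $\Pi$ and $\Pi^*$ arise by the same kernel from the law of $y$, $O_{1:l}$ and the state at $t_{l+1}$. Hence $\|\Pi-\Pi^*\|\le\omega(r)$, and $e^*=\|\Pi^*-\Pi^*\mathsf K\|$ differs from $e_{k,m}$ by at most $2\omega(r)$. Now $e^*$ is the mean error of $\rho_k$ as a filter for the restarted problem. The last part of Theorem~\ref{thm:window}, applied conditionally on $(y,O_{1:l})$ with the independent coupling, gives $e^*\le\eta^*\le2e^*+\varepsilon^*$. Combine these bounds with \eqref{eq:ekm}.
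\end{proof}

\begin{corollary}\label{cor:complete}
Suppose that the signal is stationary and that $\|\PP(S_{t_n}\in\cdot\mid S_0=x)-\pi_0\|\to0$ for almost every $x$. For every $\theta>0$ there are $m$ and $r$, depending only on $\theta$ and the model, with the following property. For every admissible filter and every $k\ge m$, there is an admissible $v^*$ such that
\[
e_k\le\eta^*+2\omega(r)\le2e_k+\theta.
\]
\end{corollary}
\begin{proof}
Extend the model to negative times, and let $\mathcal O=\sigma(O_j:j\le0)$ and $\mathcal G_m=\mathcal O\vee\sigma(S_{t_j}:j\le-m)$. Van Handel \cite[Theorem~4.2]{vH} proved that $\bigcap_m\mathcal G_m=\mathcal O$ up to null sets, for every stationary hidden Markov model with a positive likelihood and a signal that is ergodic in the above sense.

We apply martingale convergence for $L^1(\R^d)$-valued variables, backward and forward. The conditional densities of $S_0$ given $\mathcal G_m$ and given $O_{-k+1:0}$ both converge in mean to the conditional density given $\mathcal O$. After a time shift, they are $\pi_{k|l}$ and $\pi_k$, by the Markov property. Thus $\sup_{k\ge m}\varphi_{k,m}\to0$. Fix $m$ and $r$ such that $2\varphi_{k,m}+6\omega(r)\le\theta/2$ for all $k\ge m$.

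Let $p^*$ be the prediction density of the restarted problem, and put $v^n=v+\chi_n(\nabla\log p^*-v)$. Here $\chi_n$ are Lipschitz cut-offs with compact support in the set where $p^*>0$ and $t$ is not an observation time, increasing to one on this set. The function $\sigma^\top(v^n-v)$ is bounded, so $v^n$ is admissible by Girsanov's theorem. Its gradient error is $1-\chi_n$ times that of $v$. By Proposition~\ref{prop:u} and dominated convergence, the corresponding $\langle N\rangle_T$ tends to zero almost surely. Hence, for the restarted problem,
\[
\E\|P-\widetilde Q\|=\E\big(1-e^{-N_T-\frac12\langle N\rangle_T}\big)_+\to0.
\]
Using the first inequality of \eqref{eq:PQ} in the proof of Theorem~\ref{thm:restart} replaces $\varepsilon^*$ by twice this quantity. Take $v^*=v^n$ with $n$ large.
\end{proof}

\begin{remark}
No estimator confined to the window can avoid the memory term. Suppose that $\rho_k$ uses only $O_{l+1:k}$. A bound that is valid whatever sensor was used at $t_l$ must hold when that sensor reports $S_{t_l}+B'_\theta$, where $B'$ is an independent Brownian motion. As $\theta\downarrow0$, the error then tends to $e_{k,m}$ by martingale convergence. The bound is therefore at least $e_{k,m}\ge\max\{e_k,\varphi_{k,m}/2\}$.
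\end{remark}

\subsection{An exact error identity}\label{sec:identity}
If the accuracy per coordinate is fixed and $d$ is large, the total variation error of the full density is typically close to one. The next result is informative in this regime too.

Take $l=0$. Under $\Gamma$, let $X_0$ and $X_0'$ both have law $\rho_k$, and let $W$ be a Brownian motion independent of the pair. Let $X$ and $X'$ solve \eqref{eq:back}, driven by $W$ and by $\dd W'=U_s\dd W$, where $U$ is a progressively measurable process of orthogonal matrices. This includes synchronous and reflection coupling. In the test pair, the part of $W$ in the kernel of $\sigma$ is simulated independently.

\begin{theorem}\label{thm:identity}
For the test pair it holds, in $[0,\infty]$, that
\begin{align}\label{eq:identity}
\E[D]=\E\big[\psi(S_{t_k})-\psi(X_0')\big]+\frac12\,\E\int_0^{t_k}\big|u_s(\overline S_s)-U_s^\top u_s(X_s')\big|^2\dd s.
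\end{align}
If $X_0'$ is independent of $X_0$ under $\Gamma$, the first term equals $\E[\KL(\pi_k\mid\rho_k)+\KL(\rho_k\mid\pi_k)]$. If $\Phi(X_0')$ is independent of $X_0$ for a measurable map $\Phi$, it is at least $\E\,\KL(\rho_k\circ\Phi^{-1}\mid\pi_k\circ\Phi^{-1})$.
\end{theorem}
\begin{proof}
Fix the observations, and write $g=u(X)$ and $g'=U^\top u(X')$. Since $l=0$, we have $D=\log F(X)-\log F(X')$. By \eqref{eq:Fu} and Girsanov's theorem, $\widehat W=W-\int g\dd s$ is a Brownian motion under $F(X)\Gamma$. Applying \eqref{eq:Fu} to both paths gives
\[
D=\psi(X_0)-\psi(X_0')+\int_0^{t_k}(g-g')\cdot\dd\widehat W+\frac12\int_0^{t_k}|g-g'|^2\dd s.
\]
The laws of $(X_0,X_0')$ under $F(X)\Gamma$ and $F(X')\Gamma$ have the densities $e^{\psi(X_0)}$ and $e^{\psi(X_0')}$ with respect to its law under $\Gamma$. The mean of $\psi(X_0)-\psi(X_0')$ is thus the relative entropy of the first law with respect to the second, and is nonnegative. Lemma~\ref{lem:mart} now gives \eqref{eq:identity}.

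In the independent case the two laws are $\pi_k\otimes\rho_k$ and $\rho_k\otimes\pi_k$. In the last case, $\Phi(X_0')$ has the law $\rho_k\circ\Phi^{-1}$ under the first and $\pi_k\circ\Phi^{-1}$ under the second, and relative entropy decreases under maps.
\end{proof}

Once the paths have met and share their noise, they contribute to neither side of \eqref{eq:identity}. The same cancellation works in space. Let $\rho_k$ be the law of $\Psi(Z)$, where $Z$ is standard normal and $\Psi$ is a diffeomorphism whose first $n$ components depend only on $z_{1:n}$. Gaussian filters and triangular flows are of this form. Put $X_0=\Psi(Z)$ and $X_0'=\Psi(Z')$, where $Z'$ is $Z$ with its first $n$ entries redrawn, and take $U=I$.

\begin{corollary}\label{cor:local}
Suppose that $|X_s-X_s'|\le C_1e^{-\lambda s}|Z-Z'|$. Suppose also, for some $\theta\le1$, that every $u_s$ is $\theta$-Lipschitz and that $\psi\circ\Psi$ is $\theta\sqrt n$-Lipschitz in $z_{1:n}$. If $\Phi$ is the projection on the first $n$ coordinates, then
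\[
\E\,\KL(\rho_k\circ\Phi^{-1}\mid\pi_k\circ\Phi^{-1})\le\E[D]\le n\theta^2\big(1+2C_1^2/\lambda\big).
\]
\end{corollary}
\begin{proof}
In the test pair, $Z$ has the density $e^{\psi\circ\Psi}$ with respect to the standard normal law. The conditional law of $Z_{1:n}$ given the other entries thus has relative Fisher information at most $n\theta^2$. By the Gaussian logarithmic Sobolev and Talagrand inequalities, it is within quadratic Wasserstein distance $\theta\sqrt n$ of $\N(0,I_n)$. Hence the first term in \eqref{eq:identity} is at most $n\theta^2$, and $\E|Z-Z'|^2\le n(\theta+\sqrt2)^2\le8n$. The second term is at most $\theta^2C_1^2\,\E|Z-Z'|^2/(4\lambda)$.
\end{proof}

The bound contains neither $k$ nor $d$, and the first inequality holds whether or not the quantitative hypotheses do. By comparison, the diagnostic of \cite{Domke} applied to $P$ and $Q$ is at least $\E\,\KL(P\mid Q)\ge\frac12\varepsilon_{k,k}^2$. This is $\frac12t_kd\,\theta^2$ when every component of $u$ has size $\theta$.

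\section{Evaluation and lower bounds}\label{sec:eval}
\subsection{Sampling and time stepping}
Let the signal be stationary. Consider a finite family $\Theta$ of candidates, each consisting of networks with memory $n$ and a coupling as in Theorem~\ref{thm:window} that is a fixed function of the last $m+n$ observations. Then $\eta=\eta_{k,m}$ does not depend on $k>m+n$. Let $\widehat\eta$ be its empirical mean over $J$ independent test pairs.

\begin{proposition}\label{prop:MC}
Let $0<\alpha<1$ and $\zeta=J^{-1}\log(2|\Theta|/\alpha)$. With probability at least $1-\alpha$, every candidate satisfies
\[
\sup_{k>m+n}e_k\le2\widehat\eta+2\zeta,
\]
and for a minimizer of $\widehat\eta$ the right-hand side is at most $4\min_\Theta\eta+4\zeta$.
\end{proposition}
\begin{proof}
A variable $Y\in[0,1]$ with mean $\eta$ satisfies $\E e^{-Y}\le e^{-\eta/2}$ and $\E e^{Y}\le e^{2\eta}$. By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $\eta\le2\widehat\eta+2\zeta$ for all candidates, and $\widehat\eta\le2\eta+\zeta$ for a fixed minimizer of $\eta$. Apply Theorem~\ref{thm:window}.
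\end{proof}

For $\sigma=I$ the estimator has a fully discrete version. Replace \eqref{eq:state} and \eqref{eq:back} by their Euler--Maruyama chains with step $\tau=\Delta/N$. For grid values $x_0,\dots,x_N$ from $t_j$ to $t_{j+1}$, use the residual
\[
R_j^\tau=\log\frac{\rho_j(x_0)\prod_{i=1}^N\N\big(x_i\mid x_{i-1}+\tau\mu(x_{i-1}),\tau I\big)}{w_j(x_N)\prod_{i=1}^N\N\big(x_{i-1}\mid x_i+\tau b(x_i)+\tau v(t_j+i\tau,x_i),\tau I\big)}.
\]
The Gaussian steps can be coupled maximally, so that the chains can meet exactly. Denote the resulting estimator of Theorem~\ref{thm:window} by $\eta_{k,m}^\tau$.

\begin{proposition}\label{prop:euler}
Let $\sigma=I$ and let $\mu$ have Lipschitz constant $C_\mu$. Suppose that, for some $0\le i\le l$, the networks and the coupling on the window do not use $o_{1:i}$. Start the Euler signal at $t_i$ from a positive density within total variation distance $\theta$ of the law of $S_{t_i}$, and let $A$ bound the mean of $|\mu|^2$ at its grid points. Then
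\[
e_k\le\eta^\tau_{k,m}+2\theta+C_\mu\big((t_k-t_i)(d\tau+A\tau^2)\big)^{\frac12}.
\]
\end{proposition}
\begin{proof}
Formula \eqref{eq:F} holds for the two chains by the definition of $R_j^\tau$. The proof of Theorem~\ref{thm:window} therefore bounds the quantity \eqref{eq:Pi} of the Euler model by $\eta^\tau_{k,m}$. By the Markov property, $O_{1:i}$ may be omitted from $\Pi$.

For equal initial laws, Girsanov's theorem bounds the relative entropy of the continuously interpolated Euler path with respect to the signal by $\frac12C_\mu^2(t_k-t_i)(d\tau+A\tau^2)$. Apply Pinsker's inequality, add $\theta$ for the initial law, and use that \eqref{eq:Pi} is $2$-Lipschitz.
\end{proof}

This has the hybrid form of the bound in \cite{BAL}. For networks with finite memory, $t_k-t_i$ stays bounded as $k\to\infty$. The term $\theta$ concerns only the forward simulation of the signal.

\subsection{Two lower bounds}\label{sec:lower}
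The first example shows why the paths in \eqref{eq:loss} must depend on the observations. It does not conflict with the theorem of \cite{BAL}, whose residual is a supremum.

\begin{proposition}\label{prop:OU}
Let $\mu(x)=-x$, $\sigma=I$ and $h(x)=x$, and let $S_0$ and the $V_k$ be standard normal. There is $c_1>0$ such that, for all large $d$, some admissible networks have $e_2\ge1-e^{-c_1d}$ and the following property. Along any auxiliary diffusions with coefficient $\sigma$ that are independent of the observations, the residuals $R_0$ and $R_1$ vanish, up to a normalizing constant, with probability at least $1-e^{-c_1d}$.
\end{proposition}
\begin{proof}
Gaussian regression gives $O_1\sim\N(0,\theta_4I)$ and $O_1-\beta S_{t_2}\sim\N(0,\theta_1I)$, where $\beta\ne0$ and $\theta_1<\theta_4$ do not depend on $d$. Fix $\theta_1<\theta_2<\theta_3<\theta_4$ and let $A_i=\{x:|o_1-\beta x|^2\le\theta_id\}$.

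Take the exact $w_0$ and $v$, and $w_1\propto p(t_2)\chi$. Here $\chi$ is positive and continuous, equal to one outside $A_3$ and to a constant $\epsilon$ on $A_2$. By It\^o's formula, the residuals vanish unless the path for the second interval starts in $A_3$. For a starting point independent of $O_1$, Anderson's inequality bounds the probability of this by $\PP(|O_1|^2\le\theta_3d)$, which is exponentially small.

On the other hand, $\E\,\pi_2(A_2)=\PP(|O_1-\beta S_{t_2}|^2\le\theta_2d)$ is exponentially close to one. Since $\rho_2\propto\pi_2\chi$, we have $\E\,\rho_2(A_2)\to0$ as $\epsilon\to0$. Choose $\epsilon$ small enough.
\end{proof}

The second example shows that, for a model given as a black box, no estimator of subexponential cost satisfies the last bound of Theorem~\ref{thm:window} without the gradient error.

\begin{proposition}\label{prop:oracle}
Let $\mu=0$, $\sigma=I$, $h=0$, $\Delta=1$ and $\rho_1=\N(0,2I)$. There are two random choices of a smooth positive density $\pi_0$ such that, as $d\to\infty$, the mean of $e_1$ tends to $0$ for the first and to $1$ for the second. For any algorithm that samples or evaluates $\pi_0$ at most $e^{d/1000}$ times, the total variation distance between its output laws in the two cases tends to zero.
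\end{proposition}
\begin{proof}
Let $n_1=\lceil e^d\rceil$ and $n_2=\lceil e^{d/300}\rceil$, and let $\phi$ be a smooth density supported in $\{|x|\le1/d\}$. Put
\[
\pi_0=e^{-d}\N(0,I)+\frac{1-e^{-d}}{n_1}\sum_{i=1}^{n_1}\phi(\cdot-y_i).
\]
Let $Z_i$ and $Z_j'$ be independent standard normal vectors. In the first case $y_i=Z_i$. In the second case $y_i=(Z_i+Z'_{j(i)})/\sqrt2$, with independent uniform labels $j(i)\in\{1,\dots,n_2\}$. In both cases $\pi_1=\pi_0*\N(0,I)$.

In the first case, the mean $\chi^2$-divergence of $n_1^{-1}\sum_i\N(y_i,I)$ from $\rho_1$ is $(2^d-1)/n_1$, which tends to zero. Convolution with $\phi$ moves $\rho_1$ by at most $1/d$ in total variation. Hence the mean of $e_1$ tends to zero.

In the second case, let $A$ be the union of the balls with centres $Z_j'/\sqrt2$ and radius $(7d/4)^{1/2}$. As $Z_i/\sqrt2+B_1\sim\N(0,\frac32I)$, the mean of $\pi_1(A)$ tends to one. Anderson's inequality and the lower tail bound for $\chi^2_d$ give
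\[
\rho_1(A)\le n_2\,\PP(\chi_d^2\le7d/8)\le n_2e^{-d/256}\to0.
\]

Now allow $n\le e^{d/1000}$ calls, and reveal $y_i$ whenever a sample comes from the $i$th bump. Modify the evaluations so that they ignore all bumps not yet revealed. In the modified experiment, each unrevealed centre has conditional density at most one at every call. The modification therefore changes an answer with probability at most $nn_1(2/d)^d\to0$. Except with probability at most $n^2/n_2\to0$, the sampled bumps have distinct indices and, in the second case, distinct labels. The revealed centres are then independent standard normal vectors in both cases, and the two modified experiments have the same law.
\end{proof}

\section{Conclusion and open questions}\label{sec:concl}
The one-step loss of a deep BSDE filter controls the normalized filtering error with universal constants, once it is sampled along signal paths and learned paths. The only stability that is needed is that of the learned backward diffusion, which can be simulated or imposed. The same residual, evaluated along a coupled pair of paths, measures the error without a reference solution.

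The proof of Theorem~\ref{thm:main} and the lower bound in Theorem~\ref{thm:window} use only Proposition~\ref{prop:LR} and the Markov property. They therefore apply to discrete-time filters with learned backward kernels, such as those of \cite{Cui}, whenever the kernels have positive densities that can be evaluated.

The results are \emph{a posteriori}. They do not assert that small networks with a small loss exist for a given model, or that training finds them, and they do not cover data from a misspecified model. We have not tested the loss \eqref{eq:loss} numerically. We also do not know whether $m^2$ in \eqref{eq:main} can be replaced by $m$.

\end{document}
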